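# KALEIDOMARK: A PERFECT MIRROR FOR ANY NUMBER OF MESSAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-bit watermark for large language models (LLMs) can carry a message if its random values first pass through a message-dependent, measure-preserving map. For one bit, the reflection $u\mapsto1-u$ used by MirrorMark is perfect: decoding by the weighted mean score fails exactly when the zero-bit detector would miss at false positive rate $1/2$. We ask whether a perfect mirror exists for more than two messages, and prove that it does once the maps may depend on earlier random values. For every number of messages $K$ and every text length, we construct KaleidoMark, whose decoding error **equals** the zero-bit miss probability at false positive rate $1/K$. The same maps work for every model and sampler, and they leave the text distribution unchanged. With an arbitrarily small increase in the threshold, $b$-bit messages are encoded and decoded in time polynomial in $b$. We also show that fixed maps cannot achieve this guarantee, and that the logarithmic score has no perfect mirror. Finally, a variant tolerates a constant fraction of edits and attains the optimal error exponent in the Gumbel-max and tournament models used to analyze MirrorMark. That exponent is the same for every $K$.

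## 1 INTRODUCTION

Distortion-free watermarks (Aaronson & Kirchner (2022); Dathathri et al. (2024)) attach pseudorandom values to candidate tokens and favor large values while preserving the distribution of the text. A detector checks whether the values of the emitted tokens are unusually large. Attribution requires more, since the text must identify one of $K$ messages.

One approach gives each message an independent or shifted key (Fernandez et al. (2023); Batorski et al. (2026)). The correct message must then beat $K-1$ random competitors, and the decoder must score all of them. Another approach divides the tokens among short symbols (Yoo et al. (2024)), so that each symbol receives only part of the evidence. MirrorMark (Jiang et al. (2026)) improves the symbols by reflecting a single random value about message-dependent pivots. For a binary symbol, all evidence for one message becomes evidence against the other. Its authors note that three or more messages cannot be pairwise complementary, and they space the pivots evenly instead.

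We isolate a different property of the binary mirror. *Only one message can pass the zero-bit test*, although each passes with probability $1/2$ on unwatermarked text. The correct message therefore needs only to pass. Can $K$ messages each pass with probability $1/K$, with no two ever passing together? The difficulty is causality. A token's values must be transformed before the rest of the text exists, and each message's values must remain independent and uniform.

In this work, we show that this is possible for the weighted mean detector, for every $K$, every length and all weights. The proof cuts $K$ intervals into pieces in $K$ cyclic orders, and chooses the lengths of the pieces as the equilibrium of a game resembling rock–paper–scissors. Arranging the construction in a binary tree gives an efficient decoder. Thus a zero-bit $p$-value below $2^{-b}$ yields $b$ correct bits. To our knowledge, such an exact conversion was previously available only for $b=1$.

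The exact result concerns unedited text whose length is known in advance. A second construction gives up exactness in exchange for robustness to insertions, deletions and substitutions. All our results are theoretical.

## 2 WARM UP: ZERO-BIT WATERMARKS AND MIRRORMARK

### 2.1 Sampling

At step $t=1,\dots,T$, each token in a finite vocabulary receives an independent uniform vector in $[0,1]^L$. A *sampler* selects a token using these vectors, the prefix and private coins. Gumbel-max sampling has $L=1$ and maximizes $u^{1/p(x)}$. Tournament sampling uses one coordinate per layer. We write $U^*\in[0,1]^{TL}$ for the values of the emitted tokens.

As usual, we treat the pseudorandom function as truly random, and $T$ counts only steps with a previously unused context.

We call a model *flat* if step $t$ is uniform on $k_t$ tokens. Gumbel-max sampling then emits a value with density $k_tu^{k_t-1}$.

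### 2.2 Detection

Let $n=TL$, and order the coordinates by token and then by layer. Given positive weights summing to one, the weighted mean score is

$$S(u)=\sum_{s=1}^n w_su_s .$$

For $U$ uniform on $[0,1]^n$, let $\tau(c)=\Pr(S(U)>c)$. Let $c(\beta)\in[0,1]$ solve $\tau(c)=\beta$. The zero-bit miss probability at false positive rate (FPR) $\beta$ is

$$\mathrm{miss}(\beta)=\Pr\big(S(U^*)\le c(\beta)\big). \tag{1}$$

It depends on the model, the prompt and the sampler. For $L=1$, the other standard statistic is $\mathrm{LogScore}(u)=-\sum_t\ln(1-u_t)$.

### 2.3 Mod-1 Mirroring

To embed $M\in\{0,\dots,K-1\}$, MirrorMark gives the sampler $(M/K-u)\bmod1$ in place of $u$, with one symbol reserved for the identity. For $K=2$ the maps are $1-u$ and $u$, so the two scores sum to one. The decoding error is therefore $\mathrm{miss}(1/2)$.

## 3 KALEIDOMARK

### 3.1 Mirror Families

Each candidate token now receives an independent *label* with law $\pi$. Let $y_1,\dots,y_T$ be the labels of the emitted tokens. A *mirror family* consists of Borel maps

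$$\Psi_{t,M}(y_1,\dots,y_{t-1};\,\cdot\,)$$

that send $\pi$ to the uniform law on $[0,1]^L$, for every $t$, $M$ and history. The encoder applies $\Psi_{t,M}$ to every candidate's label and runs the zero-bit sampler on the results. The family is *fixed* if its maps depend on neither $t$ nor the history. Independent keys and single-position MirrorMark are fixed families.

We write $S_M$ for the weighted mean of the transformed emitted labels. When $M$ is embedded, the text and these transformed values have the same joint law as the zero-bit text and $U^*$ (Lemma B.2). In particular, a distortion-free sampler remains distortion-free.

A decoder sees only the emitted labels, and returns a message or $\bot$. Its FPR is the probability of returning a message when the labels are i.i.d. with law $\pi$. On watermarked text, $\bot$ counts as an error.

### 3.2 Cyclic Cutting

For $0\le s\le n$, define

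$$F_s(x)=\Pr\Big(x+\sum_{r>s}w_r\big(U_r-\tfrac12\big)>0\Big). \tag{2}$$

This is the null probability that a message with margin $x$ after $s$ coordinates eventually passes. It satisfies

$$F_{s-1}(x)=\int_0^1F_s\big(x+w_s(u-\tfrac12)\big)\,du. \tag{3}$$

KaleidoMark keeps one margin $x_M$ per message and maintains

$$\sum_M F_s(x_M)\le1. \tag{4}$$

By equation 3, any coupling of the next $K$ uniform values preserves equation 4 on average. We need a coupling that preserves it always.

To find one, cut $K$ copies of $[0,1]$ into pieces of lengths $q_0,\dots,q_{K-1}$. For $K=3$, arrange the pieces in the orders $012$, $120$ and $201$, which differ by mod-1 shifts. Brouwer's theorem gives lengths for which the average constraint holds separately on each group of equally numbered pieces. Log-concavity rules out the trivial cut. Repeating inside each group turns the average constraint into a pointwise one. Lemma B.1 carries this out.

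### 3.3 Encoding, Decoding and Detection

Labels are uniform on $[0,1]^L$. Let $g_s(x,\cdot):[0,1]\to[0,1]^K$ generate the coupling above from one label coordinate. Message $M$ is assigned a level $\beta_M$.

**Algorithm 1** KaleidoMark

```
Start:    x_M ← 1/2 − c(β_M) for every message M

Advance(x, label, t):
          for each coordinate y of the label, with global index s:
              u_s ← g_s(x, y);   x ← x + w_s (u_s − 1/2)

Encode M: for t = 1, …, T:
              run Advance on a copy of x for each candidate token
              give the sampler the M-th entries of the vectors u_s
              keep the copy of x belonging to the emitted token

Decode:   run Advance on the labels of the text
          return the M with x_M > 0, or ⊥ if there is none
```

## 4 THEORETICAL ERROR OF KALEIDOMARK

All proofs are in Appendix B.

**Theorem 4.1 (Perfect mirror).** *Fix $T$, $L$, the weights and $K\ge2$. Let $\beta_0,\dots,\beta_{K-1}>0$ have sum $\alpha\le1$. There is a mirror family such that, for every label sequence, at most one message satisfies $S_M>c(\beta_M)$. The decoder returning that message has FPR $\alpha$. For every model, prompt, sampler and message,*

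$$\Pr(\text{output}\ne M\mid M\text{ embedded})=\mathrm{miss}(\beta_M). \tag{5}$$

Taking $\beta_M=1/K$ answers our question. Geometrically, the cube is tiled, up to a null set, by $K$ causal measure-preserving copies of a half-space section of volume $1/K$.

**Theorem 4.2 (Polynomial time).** *Let $K=2^b$, let $\alpha\in(0,1]$ be rational, and let the weights be multiples of $1/\nu$ for an integer $\nu$. For every $\varepsilon>0$, there are a mirror family and a decoder with FPR at most $\alpha$ that returns $M$ whenever*

$$S_M>c(\alpha/K)+\varepsilon.$$

*The maps and the decoder run in time polynomial in $b$, $\nu$, $1/\varepsilon$ and the bit length of $\alpha$.*

For equal weights, $\nu=TL$. Reading a label coordinate and using it in a comparison or an arithmetic operation has unit cost. All other computations use exact rationals.

**Theorem 4.3 (Limits).** *Let $L=1$, with Gumbel-max sampling.*

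*(i) Equation 5 cannot be improved on all models. For every mirror family and decoder with FPR at most $\alpha$, there is a flat model on which the error, averaged over messages, is at least $\mathrm{miss}(\alpha/K)$.*

*(ii) Fixed maps do not suffice. On a flat model with $k_t=k\ge2$, every fixed family with any decoder has average error at least*

$$\frac1K\left[\frac{2}{eK}\Big(1-\frac1K\Big)^{k-1}\right]^T. \tag{6}$$

*In contrast, with equal weights, $\mathrm{miss}(1/K)\le\big[k\,2^{1-k}+o(1)\big]^T$ as $T\to\infty$.*

*(iii) The score matters. For $T\ge2$, any mirror family and any $c>0$, any two messages both have LogScore above $c$ with null probability at least $e^{-2c}$.*

For every $K\ge3$ and all large $k$, part (ii) gives an exponential separation. The next theorem handles edits, and also optimizes over all decoders.

**Theorem 4.4 (Robustness and the optimal exponent).** *Fix $K\ge2$.*

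*(i) Let $\phi:[0,1]^L\to[-1,1]$ be a token score whose null law has an even unimodal density. For every $\gamma>0$ there is $A=A(K,\gamma)$ with the following property. For every $T$, some mirror family and decoder almost surely recover the embedded message after any $r$ insertions, deletions or substitutions of labels, provided that*

$$\sum_{t=1}^T\phi(U_t^*)>\gamma T+A(1+r). \tag{7}$$

*Here $U_t^*$ is the emitted token's transformed vector. The edits may depend on the key.*

*(ii) Suppose that, for every prefix, the emitted vector has the same density $f$, positive almost everywhere. Suppose also that $\ln f(U)$ has a log-concave density for uniform $U$, and let $Q$ be its quantile function. Then the least average error over all mirror families and decoders, without edits, is $e^{-T(E+o(1))}$, where*

$$E=-\ln\int_0^1\exp\frac{Q(v)+Q(1-v)}2\,dv. \tag{8}$$

The exponent does not depend on $K$. The hypothesis covers the two models in MirrorMark's analysis:

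- For Gumbel-max, $f(u)=ku^{k-1}$ with $k>1$. Then $\ln f(U)$ is an affine image of an exponential variable.
- For independent tournament layers with collision probabilities $C_\ell<1$, $f(u)=\prod_\ell\big(C_\ell+2(1-C_\ell)u_\ell\big)$. Then $\ln f(U)$ is a sum of independent variables, each with density proportional to $e^z$ on an interval.

## 5 COMPARISONS

### 5.1 Independent Keys and Other Fixed Maps

With Gumbel-max sampling and the weighted mean score, KaleidoMark is at least as accurate as independent keys on every model. Indeed, independent keys succeed with probability $\mathbb E\,(1-\tau(S(U^*)))^{K-1}$. This is the power of a randomized test of size $1/K$ based on $S$.

The density of $U^*$ is a sum, over texts, of the products $\prod_tu_t^{1/p_t-1}$, so it is coordinatewise nondecreasing. Efron (1965) proved that the expectation of such a function of independent log-concave variables, given their sum, is nondecreasing in the sum. Hence $S$ has a monotone likelihood ratio. By the Neyman–Pearson lemma, the threshold test in equation 1 is the most powerful test based on $S$.

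The advantage can be large. For $f(u)=ku^{k-1}$, equation 8 gives

$$E=-\ln\Big(k\,\mathrm B\big(\tfrac{k+1}2,\tfrac{k+1}2\big)\Big)=k\ln2-O(\ln k).$$

Independent keys with their best decoder have Chernoff exponent $\ln\frac{(k+1)^2}{4k}$. For $k=10$ and MirrorMark's default $K=8$, the exponents are as follows.

| Maps | Error exponent per token |
|---|---|
| Independent keys | 1.11 |
| Any fixed family, including mod-1 mirroring | at most 3.59 |
| Optimal family (Theorem 4.4) | 4.89 |

### 5.2 Position Allocation

The following illustration uses a normal approximation and is not a theorem. Suppose the standardized zero-bit score is $\mathcal N(d,1)$, with $d^2$ proportional to the number of tokens. We want to recover all of 36 bits with probability 99%. Thirty-six evenly scheduled binary mirrors need $d^2\approx36\cdot3.45^2\approx429$. KaleidoMark needs $d^2\approx(6.65+2.33)^2\approx81$, about one fifth as many tokens.

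## 6 CONCLUSION

For the weighted mean score, the binary mirror extends exactly to any number of messages. Decoding $K$ messages is as reliable as zero-bit detection at FPR $1/K$, and this can be approached in polynomial time. Two questions remain open. We do not know whether Theorem 4.1 extends to every token score with an even log-concave null density. The constant $A$ in Theorem 4.4 may be very large, and useful edit tolerance for long payloads would need a better bound.

## A RELATED WORK

### A.1 Multi-bit Watermarking

The closest work is MirrorMark, from which we take the separation between a sampler and measure-preserving message maps. WorldCup (Wang et al. (2026)) and PIVOT (Zhang et al. (2026)) also use complementary values or layouts for binary symbols. CertMark (Batorski et al. (2026)) certifies independent-key decoding by a union bound and enumerates the values of each chunk. Gilani et al. (2026) and Huang et al. (2026) optimize the coupling of text and key itself, whereas we keep a given zero-bit scheme. Encoder feedback already appears in Zamir (2024) and Gloaguen et al. (2026).

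### A.2 Couplings and Feedback Codes

Lemma B.1 concerns joint mixability, the existence of a coupling with constant sum. Wang & Wang (2016) characterize it for densities that are monotone in a common direction. The densities arising here can be U-shaped. Repeated cutting into equal pieces is the iterative Latin hypercube construction of Craiu & Meng (2005), which makes a sum of uniforms constant. We need unequal pieces, and find them with the fixed-point map of Nash (1951).

Tracking one probability per message resembles posterior matching (Shayevitz & Feder (2011)). Our probabilities come from a prescribed test and require no channel model. Theorem 4.3(i) is a meta-converse argument (Polyanskiy et al. (2010)). Theorem 4.4 has precedents for the Gaussian channel. Pinsker (1968) showed that feedback gives any fixed number of messages the binary exponent, and Xiang & Kim (2011) studied noisy feedback. Lemma B.3 is the conformal barycenter of Douady & Earle (1986).

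## B PROOFS

The auxiliary lemmas are in Section B.5. We use the facts that convolution preserves log-concavity, and that a log-concave density has log-concave distribution and tail functions (Prékopa (1973)).

### B.1 Proof for Theorem 4.1

Fix $s\ge1$ and a state $x\in\mathbb R^K$ with $\sum_MF_{s-1}(x_M)\le1$. Put

$$\mathcal C_s(x)=\Big\{u\in[0,1]^K:\sum_MF_s\big(x_M+w_s(u_M-\tfrac12)\big)\le1\Big\}.$$

The random sum in equation 2 is bounded. It is zero for $s=n$ and otherwise has an even log-concave density. By equation 3 and Lemma B.1, some law with uniform marginals is supported on $\mathcal C_s(x)$.

We next choose this law measurably. Each $F_s$ is lower semicontinuous, so $\{(x,u):u\in\mathcal C_s(x)\}$ is closed. The admissible laws therefore form a correspondence with closed graph and nonempty values in the compact space of laws on $[0,1]^K$. Such a correspondence has a Borel selection (Kuratowski & Ryll-Nardzewski (1965)).

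Every Borel kernel can be generated by a Borel function of its parameter and one uniform variable (Kallenberg (2002), Lemma 3.22). This gives $g_s(x,y)$. On the null set of $y$ where $g_s(x,y)\notin\mathcal C_s(x)$, redefine it as the zero vector, which lies in $\mathcal C_s(x)$ by monotonicity.

Now run Algorithm 1. Each message's next value is uniform given all earlier label coordinates, so the maps form a mirror family. Initially $F_0(x_M)=\beta_M$, so equation 4 holds. Every step preserves it. At the end,

$$F_n(x_M)=\mathbf 1\{S_M>c(\beta_M)\},$$

so at most one message passes. Under i.i.d. labels these disjoint events have probabilities $\beta_M$, which gives FPR $\alpha$. The output is $M$ exactly when $S_M>c(\beta_M)$, and Lemma B.2 gives equation 5. ∎

### B.2 Proof for Theorem 4.2

**Thresholds.** Let $N=\lceil(3b+2)/\varepsilon\rceil$. For $0\le d\le b$, set

$$c_d^*=c(\alpha2^{-d}),\qquad c_d=\frac{\lceil Nc_d^*\rceil+3d}{N}.$$

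For $d<b$, put $\eta=(3d+3)/N$. Since $\tau$ is nonincreasing and log-concave, and $\tau(c_{d+1}^*)=\tau(c_d^*)/2$,

$$2\tau(c_{d+1})\le2\tau(c^*_{d+1}+\eta)\le\tau(c_d^*+\eta)\le\tau(c_d+2/N). \tag{9}$$

**The tree.** Messages are the leaves of a binary tree of depth $b$. Each node $v$ receives digits $k_{v,s}\in\{0,\dots,N-1\}$ and has score $R_v=\sum_sw_sk_{v,s}/N$. Call a node at depth $d$ *lit* if $R_v>c_d$. For each $s$, the label supplies $b+2$ independent uniforms. The first generates a uniform digit for the root.

At an internal node $v$ of depth $d$, we run a three-message construction. Its three digit sequences are those of the two children and the reflected sequence $N-1-k_{v,s}$. The respective thresholds are

$$c_{d+1},\qquad c_{d+1},\qquad 1-c_d-2/N.$$

Start each margin at $1/2$ minus its threshold. Equation 9 and the symmetry $\tau(1-c)=1-\tau(c)$ give equation 4 at $s=0$.

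At coordinate $s$, call a digit triple $k$ *allowed* if $k/N\in\mathcal C_s(x)$. Rounding down the coupling of Lemma B.1 gives a law on allowed triples with uniform marginals. We find such a law by deterministically solving a linear program with at most $N^3$ variables. We set $k_3=N-1-k_{v,s}$, and draw $(k_1,k_2)$ from its conditional law using the uniform reserved for depth $d$. Updating the margins with $k/N$ preserves equation 4.

By induction on depth, every node's digit is uniform given the earlier coordinates. Leaf $M$ gives the sampler $(k_{M,s}+y)/N$, where $y$ is the last uniform. This defines a mirror family, and $R_M\ge S_M-1/N$.

**Decoding.** If a child of $v$ is lit, equation 4 at $s=n$ shows that its sibling is not lit. It also shows that

$$1-1/N-R_v\le1-c_d-2/N,$$

so $v$ is lit. The decoder starts at the root, follows lit nodes, and returns $\bot$ if it cannot reach a leaf. Its FPR is at most the probability that the root is lit, which is at most $\tau(c_0)\le\alpha$. If $S_M>c(\alpha/K)+\varepsilon$, then $R_M>c_b$, and the decoder returns $M$.

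**Running time.** Encoder and decoder each follow one path, solving at most $bn$ linear programs per label sequence. All margins are multiples of $1/(2\nu N)$. It remains to evaluate $F_s$ and $\tau$. For positive integers $m_1,\dots,m_j$, inclusion–exclusion gives

$$\Pr\Big(\sum_rm_rU_r\le z\Big)=\frac{1}{j!\prod_rm_r}\sum_h a_h\,(z-h)_+^j,\qquad \sum_ha_hX^h=\prod_r(1-X^{m_r}).$$

With $m_r=\nu w_r$, the polynomial has degree at most $\nu$, and $n\le\nu$. The allowed triples and the integers $\lceil Nc_d^*\rceil$ are thus computable exactly in polynomial time. ∎

### B.3 Proof for Theorem 4.3

**(i)** Draw the $k_t$ independently, with $\Pr(k_t=k)=w_t^k/\big(k!(e^{w_t}-1)\big)$ for $k\ge1$. The average of $k_tu^{k_t-1}$ is then proportional to $e^{w_tu}$. By Lemma B.2, the emitted labels under message $M$ have averaged density $Ce^{S_M}$ with respect to $\pi^T$, for a constant $C$.

Let $c=c(\alpha/K)$, and let $\mathcal D_M$ be the decoding regions. Their null probabilities sum to at most $\alpha$, and each $S_M$ has the null law of $S$. Taking null expectations,

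$$\frac1K\sum_M\mathbb E\big[e^{S_M}\mathbf 1_{\mathcal D_M}\big]\le\mathbb E(e^S-e^c)_++\frac\alpha Ke^c=\mathbb E\big[e^S\mathbf 1\{S>c\}\big].$$

After multiplication by $C$, the left side is the decoder's averaged success probability. The right side is the average of $1-\mathrm{miss}(\alpha/K)$. The inequality must therefore hold for some sequence $(k_t)$.

**(ii)** Let $\rho=(1-1/K)(1-1/k)$, and let $J$ count the messages with $\Psi_M(y)>\rho$. Under $\pi$, we have $\mathbb EJ=1+(K-1)/k$. Since $J(J-1)\ge2(J-1)$ for integers, some two messages both exceed $\rho$ on a set of measure at least $2/(kK)$.

On that set, both label densities are at least $k\rho^{k-1}\ge(k/e)(1-1/K)^{k-1}$. The two error probabilities sum to at least the integral of the minimum of the two $T$-fold densities. This gives equation 6.

For the upper bound, let $c=c(1/K)$, which tends to $1/2$. On $\{S\le c\}$, the arithmetic–geometric mean inequality bounds the density $\prod_tku_t^{k-1}$ by $(kc^{k-1})^T$.

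**(iii)** All terms of LogScore are nonnegative. The first message's first term exceeds $c$ with probability $e^{-c}$. Given the earlier labels, the second message's last term exceeds $c$ with probability $e^{-c}$. ∎

### B.4 Proof for Theorem 4.4

**(i)** We may assume $K\ge3$, by adding an unused message.

*Labels.* An even unimodal law on $[-1,1]$ is a mixture of uniform laws on intervals $[-R,R]$, with $0\le R\le1$. Let $Y$ be $R$ times the planar projection of an independent uniform point on the unit sphere in $\mathbb R^3$. Then $|Y|\le1$. By Archimedes' theorem, $\langle\mathbf v,Y\rangle$ has the null law of $\phi$ for every planar unit vector $\mathbf v$.

A label consists of $Y$ and an independent uniform. Given $\mathbf v$, that uniform generates a vector from the conditional law of $U$ given $\phi(U)=\langle\mathbf v,Y\rangle$. The resulting vector is uniform on $[0,1]^L$, and its score is $\langle\mathbf v,Y\rangle$ almost surely.

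*Maps.* Put $\kappa=(\ln K)/\gamma$ and $\eta=\kappa/T$. Maintain cumulative scores $C_i$, starting at zero, and let $x=\eta C$. Define

$$\sigma_i(x)=\sum_{j\ne i}e^{x_i+x_j}.$$

Each $\sigma_i$ is less than the sum of the others. Lemma B.3 gives smooth unit vectors $\mathbf v_i(x)$ with $\sum_i\sigma_i\mathbf v_i=0$. Message $i$ uses direction $\mathbf v_i(x)$, and its score increases by $Z_i=\langle\mathbf v_i(x),Y\rangle$. The decoder replays the updates and returns the message with the largest score.

*Separation.* The numbers $Z_i+Z_j\in[-2,2]$ have mean zero under the weights $e^{x_i+x_j}$ on pairs $i<j$. By Hoeffding's lemma, each label multiplies $\sum_{i<j}e^{x_i+x_j}$ by at most $e^{2\eta^2}$. This sum starts below $K^2$, so after $T$ labels,

$$C_i+C_j\le2\gamma T+2\kappa\qquad(i\ne j). \tag{10}$$

*Edits.* We take $A\ge1$, so equation 7 forces $r\le T$. All intermediate edited sequences then have length at most $2T$. Their states lie in $[-2\kappa,2\kappa]^K$. On this box, each $\mathbf v_i$ is $\Lambda$-Lipschitz in the maximum norm, for some $\Lambda=\Lambda(K,\gamma)$.

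One edit changes the state by at most $2\eta$. Each later label multiplies the discrepancy by at most $1+\eta\Lambda$. Thus one edit changes each final score by at most $2e^{2\kappa\Lambda}$. Set $A=\max\{\kappa,2e^{2\kappa\Lambda}\}$. By equation 10, after $r$ edits the embedded message $M$ leads every other message by at least

$$2(C_M-\gamma T-A-Ar),$$

where $C_M=\sum_t\phi(U_t^*)$ is its unedited score. This is positive under equation 7.

**(ii)** Write $\bar Q(v)=Q(1-v)$ and $\psi=Q-\bar Q$. Let $V,V_1,V_2,\dots$ be independent uniforms on $[0,1]$.

*Lower bound on the error.* Put $X_t=f(\Psi_{t,0})$ and $X'_t=f(\Psi_{t,1})$. By Lemma B.2, the average error is at least

$$\frac1K\,\mathbb E\min\Big(\prod_tX_t,\prod_tX'_t\Big),$$

with expectation under i.i.d. labels. Given the past, both $X_t$ and $X_t'$ have the law of $e^{Q(V)}$. For any pair $X,X'$ with these marginals and any $a,a'>0$,

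$$\mathbb E\min(aX,a'X')=\int_0^\infty\Pr(aX>z,\ a'X'>z)\,dz\ \ge\ \mathbb E\min\big(ae^{Q(V)},a'e^{\bar Q(V)}\big).$$

This holds because the mirrored pair attains the bound $\Pr(B\cap B')\ge(\Pr B+\Pr B'-1)_+$ for every $z$. Apply the inequality conditionally at $t=T,T-1,\dots,1$, each time replacing one pair by an independent mirrored pair. The expected minimum is then at least

$$\mathbb E\min\Big(e^{\sum_tQ(V_t)},e^{\sum_t\bar Q(V_t)}\Big)=e^{-TE}\,\widetilde{\mathbb E}\,e^{-|\sum_t\psi(V_t)|/2}.$$

Under $\widetilde{\mathbb E}$, the $V_t$ are i.i.d. with density proportional to $e^{(Q+\bar Q)/2}$. The variable $\psi(V_t)$ is integrable, since $|\psi|e^{(Q+\bar Q)/2}\le e^Q+e^{\bar Q}$, and it has mean zero by symmetry. Jensen's inequality and the law of large numbers in $L^1$ show that the last expectation is $e^{-o(T)}$.

*Upper bound on the error.* Transform $\ln f(u)$ by its null distribution function. The resulting value $v$ is uniform under the null and has density $e^{Q(v)}$ under the watermark.

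Let $p$ be the null density of $\ln f(U)$. The function $I=p\circ Q$ is positive and concave on $(0,1)$, since $I'=(\ln p)'\circ Q$ almost everywhere. Hence

$$\psi'(v)=\frac1{I(v)}+\frac1{I(1-v)}$$

is convex and symmetric about $1/2$, and so is nondecreasing on $[1/2,1)$. For $0<\delta<1/2$, the score $\psi_\delta(v)=\psi(\delta+(1-2\delta)v)$ therefore has an even unimodal null density. It is bounded by $B_\delta=\psi(1-\delta)$.

Apply part (i) to $\psi_\delta/B_\delta$. By Markov's inequality, the error is at most

$$e^{B_\delta(\gamma T+A)/2}\Big(\int_0^1e^{Q-\psi_\delta/2}\,dv\Big)^T.$$

Since $\psi_\delta$ lies between $0$ and $\psi$, the integrand is dominated by $e^Q+e^{(Q+\bar Q)/2}$. The integral thus tends to $e^{-E}$ as $\delta\to0$. Let $T\to\infty$, then $\gamma\to0$, and then $\delta\to0$. ∎

### B.5 Lemmas

**Lemma B.1 (Cyclic cutting).** *Let $W$ be a bounded random variable that is zero or has an even log-concave density, and let $F(x)=\Pr(x+W>0)$. Let $K\ge2$, $w>0$ and $a\in\mathbb R^K$ satisfy*

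$$\sum_i\int_0^1F(a_i+wu)\,du\le1. \tag{11}$$

*Then there is a coupling of uniforms $U_0,\dots,U_{K-1}$ on $[0,1]$ with $\sum_iF(a_i+wU_i)\le1$ almost surely.*

*Proof.* Steps 1–3 treat a regular case. In it, $F$ is any continuous, positive, strictly increasing distribution function with $F(-x)=1-F(x)$ and $\ln F$ strictly concave, and equation 11 holds with equality. If $K=2$, equality forces $a_0+a_1+w=0$, and $U_1=1-U_0$ works. So let $K\ge3$.

A *block* $(z,\lambda)$ consists of $K$ intervals $[z_i,z_i+\lambda]$ of common length $\lambda\ge0$. Its *excess* is

$$D(z,\lambda)=\sum_i\int_0^1F(z_i+\lambda u)\,du-1.$$

The excess is continuous, including at $\lambda=0$. Call a block *balanced* if its excess is zero. The block $(a,w)$ is balanced.

**Step 1: a corner inequality.** We claim that every balanced block with $\lambda>0$ satisfies

$$F(z_i)+\sum_{j\ne i}F(z_j+\lambda)>1\qquad\text{for every }i. \tag{12}$$

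Put $z'=-z_i-\lambda$. By the symmetry of $F$, balance means

$$\sum_{j\ne i}\int_0^\lambda F(z_j+v)\,dv=\int_0^\lambda F(z'+v)\,dv.$$

The left side has at least two positive terms, so $z_j<z'$ for all $j\ne i$. By strict log-concavity, the ratio

$$\frac{\sum_{j\ne i}F(z_j+v)}{F(z'+v)}$$

is strictly increasing in $v$. Its average with weight $F(z'+v)$ is one, so it exceeds one at $v=\lambda$. Since $F(z'+\lambda)=1-F(z_i)$, this is equation 12.

**Step 2: a balanced cut.** Take a balanced block with $\lambda>0$ and a probability vector $q$, with indices modulo $K$. Cut interval $i$ from left to right into pieces numbered $i,i+1,\dots,i+K-1$, where piece $j$ has length $\lambda q_j$. The pieces numbered $j$ form a block. Its excess $D_j(q)$ is continuous in $(z,\lambda,q)$, and

$$\sum_jq_jD_j(q)=0. \tag{13}$$

Write $D_j^+=\max(D_j,0)$. By Brouwer's theorem, the map

$$q\mapsto\Big(\frac{q_j+D_j^+(q)}{1+\sum_kD_k^+(q)}\Big)_j$$

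has a fixed point. There, $q_j\sum_kD_k^+=D_j^+$. Multiplying by $D_j$, summing over $j$ and using equation 13 gives $\sum_j(D_j^+)^2=0$. Thus $D_j(q)\le0$ for all $j$, and we call any such $q$ an *equilibrium*. By equation 13, every block of positive length in an equilibrium cut is balanced.

No equilibrium has $q_j=1$. In that case piece $j+1$ has length zero. It sits at the left end of interval $j+1$, and at the right end of every other interval. Equation 12 then gives $D_{j+1}(q)>0$.

**Step 3: iteration.** Fix $\varepsilon\in(0,w)$. Consider pairs consisting of a balanced block inside $(a,w)$ of length at least $\varepsilon$ and one of its equilibria. These pairs form a compact set. By Step 2, there is $\theta<1$ with $\max_jq_j\le\theta$ throughout this set.

Repeatedly cut every block of length at least $\varepsilon$, discarding blocks of length zero. After finitely many rounds, all blocks are balanced and shorter than $\varepsilon$. For each $i$, their $i$-th intervals tile $[a_i,a_i+w]$.

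Choose a block with probability proportional to its length, and then a uniform point in each of its intervals. Write the $i$-th point as $a_i+wU_i$. Each $U_i$ is uniform, and

$$\Big|\sum_iF(a_i+wU_i)-1\Big|\le K\sup_x\big(F(x+\varepsilon)-F(x)\big).$$

Any weak limit point as $\varepsilon\to0$ is a coupling with sum exactly one. This settles the regular case.

**Step 4: removing regularity.** Now let $F$ be as in the statement. If every integral in equation 11 is $0$ or $1$, the summands are almost surely constant and any coupling works. Otherwise, define

$$G(\eta)=\sum_i\int_0^1F(a_i+\eta+wu)\,du.$$

Each term is a continuous distribution function in $\eta$ whose law is supported on an interval. At least one term is strictly increasing near zero. Hence $G(\eta)<1$ for all $\eta<0$.

Let $\zeta$ be an independent standard normal variable, and put $F_\varepsilon(x)=\Pr(x+W+\varepsilon\zeta>0)$. This function is positive, symmetric and strictly increasing. Its logarithm is concave, real analytic and not affine, and hence strictly concave. Choose $\eta_\varepsilon$ so that $F_\varepsilon$ and the points $a_i+\eta_\varepsilon$ give equality in equation 11. The regular case supplies a coupling $U^\varepsilon$.

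Fix $\delta>0$. The smoothed version of $G$ converges pointwise to $G$, so $\eta_\varepsilon>-\delta/2$ for small $\varepsilon$. Consequently,

$$F_\varepsilon(x+\eta_\varepsilon)\ge F(x-\delta)\Pr(\varepsilon\zeta>-\delta/2).$$

For all sufficiently small $\varepsilon$, it follows that $\sum_iF(a_i-\delta+wU_i^\varepsilon)\le1+\delta$ almost surely. This constraint defines a closed set, because $F$ is lower semicontinuous. Any weak limit point of $U^\varepsilon$ therefore satisfies it for every $\delta$. Let $\delta\downarrow0$ and use the left continuity of $F$. ∎

**Lemma B.2.** *Under message $M$, the text and the transformed emitted labels have the law of the zero-bit text and $U^*$. If the emitted vector has density $f$ given the past, then the emitted label has conditional density $f\circ\Psi_{t,M}$ with respect to $\pi$.*

*Proof.* Given the past, the same measure-preserving map is applied to i.i.d. labels. The sampler therefore receives i.i.d. uniform vectors, and the first claim follows by induction on $t$. The sampler sees the labels only through these vectors. Given the vectors and its choice, the emitted label thus has law $\pi$ conditioned on its image. This gives the second claim. ∎

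**Lemma B.3.** *Let $K\ge3$. On the set of $\sigma\in(0,\infty)^K$ with $\sigma_i<\sum_{j\ne i}\sigma_j$ for all $i$, there are smooth planar unit vectors $\mathbf v_i(\sigma)$ with $\sum_i\sigma_i\mathbf v_i(\sigma)=0$.*

*Proof.* Normalize $\sum_j\sigma_j=1$, and let $\omega_j$ be the $K$-th roots of unity. For complex $a$ with $|a|<1$, define

$$H(a)=\sum_j\sigma_j\ln\frac{|\omega_j-a|^2}{1-|a|^2},\qquad \mathbf v_j=\frac{\omega_j-a}{1-\bar a\omega_j}.$$

We have $|\omega_j-a|\ge1-|a|$ and $\sigma_j<1/2$, and $a$ can be near only one root. Hence $H\to\infty$ as $|a|\to1$, and $H$ has a minimum.

For $|z|=1$ and real $r$, let $a_r=\dfrac{a+z\tanh(r/2)}{1+\bar az\tanh(r/2)}$. These curves through $a$ cover the disc. Substitution gives

$$H(a_r)=H(a)+\sum_j\sigma_j\ln\big(\cosh r-\langle\mathbf v_j,z\rangle\sinh r\big).$$

Each logarithm is convex in $r$. Its first two derivatives at zero are $-\langle\mathbf v_j,z\rangle$ and $1-\langle\mathbf v_j,z\rangle^2$. Thus $a$ is critical exactly when $\sum_j\sigma_j\mathbf v_j=0$. The $\mathbf v_j$ are at least three distinct unit vectors, so the total second derivative is positive. A critical point is therefore nondegenerate and is the unique minimum. By the implicit function theorem, it depends smoothly on $\sigma$. ∎
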